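# A cubic accuracy barrier for the quadratic stabilization of Benders decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** The stabilized Benders method of Zaourar and Malick replaces the convex projection of the level method by an exact projection onto a discrete set. We determine how nearly convex this set must be for the method to keep the dimension-free rate of the convex case. Suppose that the value function is convex and 1-Lipschitz, the oracle is exact, and the initial lower bound comes from the continuous relaxation. Let the master set have diameter $D$ and Hausdorff distance $h$ to its convex hull. For fixed parameters, $O((D/\varepsilon)^2)$ iterations suffice when $h$ is below a constant times $\varepsilon^3/D^2$, and we show that only the constant in this condition can be improved. Rounding the continuous projection gives the same rate as soon as $h$ is of order $\varepsilon$.

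The barrier persists on the full grid $\{0,\dots,N\}^n$. For every $\beta>0$, all large $n$, all $N\ge n^4$ and every choice of the parameters, we construct a linear instance on which $2^{(1-\beta)n}$ iterations fail to improve a starting error of order $n^{-3/2}N^{2/3}$. Both the exponent $2/3$ and the base $2$ are sharp. Solving the stabilized master exactly can therefore cost exponentially more oracle calls than rounding its relaxation.

**Keywords** Benders decomposition · quadratic stabilization · level bundle method · integer programming · iteration complexity · lower bounds

## 1 Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) minimizes a convex value function over a master set by accumulating cuts. When the master set is convex, the level method (Lemaréchal et al, 1995; Kiwiel, 1995) gives this process a guarantee that does not depend on the dimension. For a 1-Lipschitz function on a set of diameter $D$, it reaches accuracy $\varepsilon$ in $O((D/\varepsilon)^2)$ iterations.

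Zaourar and Malick (2014) carried the level method over to discrete master sets. Their next iterate is the point of the master set nearest to a stability center, among the points where the model is below a given level. They prove convergence, without a rate. Related schemes appear in (Oliveira, 2016; van Ackooij et al, 2016; Kronqvist et al, 2020).

Two lines of work bear on the speed of such schemes. The first shows that integrality is expensive at high accuracy. Outer approximation can need $2^n$ cuts on the binary cube (Hijazi et al, 2014), and a factor of order $2^n$ is unavoidable for all oracle methods (Basu, 2023; Basu et al, 2023). These bounds concern problems that are hard however the query points are chosen. The second line shows that the convex level method tolerates suitable approximate projections (Richtárik, 2012). One may therefore expect the discrete method to behave like the convex one once the spacing of the master set is small compared with $\varepsilon$.

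This paper shows that this expectation is false, and finds the correct threshold. Let $h$ be the Hausdorff distance between the master set and its convex hull. We consider a convex 1-Lipschitz value function and an exact oracle. With fixed parameters and an initial lower bound from the continuous relaxation, as in the experiments of Zaourar and Malick, we prove the following.

- The convex rate holds when $h/D$ is below a constant times $(\varepsilon/D)^3$. With a larger constant, no dimension-free bound holds (Theorems 1 and 2).
- On $\{0,\dots,N\}^n$, with $N$ superpolynomial and subexponential in $n$, the worst case jumps from $2^{o(n)}$ to $2^{n-o(n)}$ iterations as $\varepsilon=N^\alpha$ passes below $N^{2/3}$ (Theorem 3 and Corollary 1). The lower bound holds even if the parameters are tuned to $n$ and $N$.
- Rounding the continuous projection keeps the convex rate on this grid down to $\varepsilon$ of order $\sqrt n$. The loss is thus caused by the exact solution of the master problem.

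If the initial lower bound is merely valid, no grid is fine enough (Theorem 4). We know of no earlier threshold of this kind for a stabilized method with a discrete master.

The paper is organized as follows. Section 2 recalls the method. Section 3 proves the upper bounds. Section 4 contains the lower bounds, which are our main contribution.

## 2 Stabilized Benders decomposition on nearly convex sets

### 2.1 Framework and assumptions

We consider the problem and its continuous relaxation,
$$v^*:=\min_{y\in Y}v(y),\qquad v^{\rm rel}:=\min_{y\in \operatorname{conv}Y}v(y).$$
Norms are Euclidean unless marked otherwise.

**Assumptions**

(i) The set $Y\subset\mathbb R^n$ is nonempty and compact.

(ii) The function $v:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

(iii) At $y\in Y$, the oracle returns a *cut* $y'\mapsto v(y)+g^\top(y'-y)$ with $g\in\partial v(y)$.

In particular, there are no feasibility cuts. We set
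$$D:=\operatorname{diam}Y,\qquad h:=\max_{x\in\operatorname{conv}Y}\operatorname{dist}(x,Y).$$
Then $v^*-h\le v^{\rm rel}\le v^*$. For the grid $\{0,\dots,N\}^n$ we have $D=N\sqrt n$ and $h=\sqrt n/2$.

### 2.2 Stabilized Benders algorithm

Under these assumptions, Algorithm 2 of (Zaourar and Malick, 2014) takes the following form. The model $\check v$ is the maximum of the stored cuts.

**Algorithm 1** (Stabilized Benders method) Choose $y_1\in Y$, a bound $v^{\rm low}\le v^*$, a tolerance $\varepsilon>0$ and parameters $\lambda,\kappa\in(0,1)$. Set $\hat y=y_1$ and store the cut at $y_1$. Then repeat:

1. Set $\Delta=v(\hat y)-v^{\rm low}$, and stop if $\Delta\le\varepsilon$. Set $v^{\rm lev}=v^{\rm low}+\lambda\Delta$.
2. Find a solution $y$ of the level-master problem
$$\min\{\|y-\hat y\|^2:\ y\in Y,\ \check v(y)\le v^{\rm lev}\}.\tag{1}$$
If (1) is infeasible, set $v^{\rm low}=v^{\rm lev}$ and return to step 1.
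3. Call the oracle at $y$ and store the cut. If $v(y)\le v(\hat y)-\kappa(1-\lambda)\Delta$, set $\hat y=y$; the iteration is *serious*. Otherwise it is *null*.

After a serious or infeasible iteration, any cuts except the one at $\hat y$ may be discarded. A *phase* is a maximal sequence of iterations with the same center and level. No cut is discarded within a phase. We write
$$\theta:=1-\lambda,\qquad \mu:=(1-\kappa)\theta,$$
so that a null iterate satisfies
$$v(y)>v^{\rm lev}+\mu\Delta.\tag{2}$$
Multiplying $v$, $v^{\rm low}$ and $\varepsilon$ by the same positive number does not change the iterates. We use this to normalize our examples after constructing them.

For comparison, let $\bar y$ be the projection of $\hat y$ onto
$$P:=\{x\in\operatorname{conv}Y:\ \check v(x)\le v^{\rm lev}\}.$$
The *rounded variant* takes for $y$ a point of $Y$ nearest to $\bar y$, and reports infeasibility when $P$ is empty. It also calls the oracle only on $Y$. On a grid, its step 2 is a convex quadratic program followed by coordinatewise rounding.

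## 3 Complexity analysis of the stabilized Benders method

### 3.1 Complexity result

**Theorem 1 (Upper bounds)** *Let the assumptions hold, and let the initial lower bound satisfy $v^*-\lambda\varepsilon/2\le v^{\rm low}\le v^*$. Set*
$$K:=\frac{8}{\kappa\theta\mu^2}\Big(\frac D\varepsilon\Big)^2 .$$

*(i) If $h\le\lambda\mu^2\varepsilon^3/(32D^2)$, Algorithm 1 stops within $K$ iterations.*

*(ii) If $h\le\mu\varepsilon/2$, the rounded variant stops within $K$ iterations.*

*(iii) If $Y=\mathbb Z^n\cap\operatorname{conv}Y$, Algorithm 1 stops within $2^nK$ iterations.*

Parts (ii) and (iii) serve as yardsticks for the lower bounds. Part (ii) follows from the usual analysis of level methods (Lemaréchal et al, 1995; Kiwiel, 1995). Part (iii) adds the parity argument familiar from the integer Helly theorem (Doignon, 1973; Bell, 1977).

**Remark 1 (On the initial bound)** The choice $v^{\rm low}=v^{\rm rel}$ satisfies the hypothesis whenever $h\le\lambda\varepsilon/2$. In case (i), this inequality is automatic if $\varepsilon\le2D$. If $\varepsilon>2D$, the method started from $v^{\rm rel}$ stops at once.

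### 3.2 Complexity proof

The first lemma compares the discrete and continuous projections. It is the source of the cube.

**Lemma 1 (Distance between the projections)** *Suppose that $v^{\rm lev}\ge v^*+\rho$, where $\rho>0$ and $h\le\rho\le D$. Then every solution $y$ of (1) satisfies $\|y-\bar y\|^2\le4D^2h/\rho$.*

*Proof* Let $y^*$ minimize $v$ on $Y$, and set $x=\bar y+(h/\rho)(y^*-\bar y)\in\operatorname{conv}Y$. By convexity, $\check v(x)\le v^{\rm lev}-h$. The model is 1-Lipschitz, so a point of $Y$ nearest to $x$ is feasible in (1). Hence
$$\|y-\hat y\|\le\|\bar y-\hat y\|+hD/\rho+h\le\|\bar y-\hat y\|+2hD/\rho .$$
Since $y\in P$, the projection inequality gives
$$\|y-\bar y\|^2\le\|y-\hat y\|^2-\|\bar y-\hat y\|^2\le 2D\cdot2hD/\rho.\qquad\square$$

**Lemma 2 (Null iterations)** *Consider a phase with $v^{\rm lev}\ge v^*$, and set $k(\Delta)=4D^2/(\mu\Delta)^2$.*

*(a) If all its iterates satisfy $\|y-\bar y\|\le\mu\Delta/2$, it has at most $k(\Delta)$ null iterations. This holds for both variants.*

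*(b) For Algorithm 1 with $Y=\mathbb Z^n\cap\operatorname{conv}Y$, it has at most $2^n(1+k(\Delta)/2)$ null iterations.*

*Proof* By (2), the cut at a null iterate $y$ exceeds the level at every point within distance $\mu\Delta$ of $y$.

(a) The next projection $\bar y^+$ exists because $v^{\rm lev}\ge v^*$. It satisfies $\|\bar y^+-y\|>\mu\Delta$, so $\|\bar y^+-\bar y\|>\mu\Delta/2$. As $\bar y^+\in P$, we obtain
$$\|\bar y^+-\hat y\|^2\ge\|\bar y-\hat y\|^2+(\mu\Delta)^2/4 .$$
These squared distances never exceed $D^2$.

(b) Let $y$ and a later $y'$ be null iterates that are congruent modulo 2. Their midpoint lies in $Y$ and is feasible for the problem that produced $y$. It is therefore at least as far from $\hat y$ as $y$ is. The parallelogram law gives
$$\|y'-\hat y\|^2-\|y-\hat y\|^2\ge\tfrac12\|y'-y\|^2\ge\tfrac12(\mu\Delta)^2 .$$
Each of the $2^n$ congruence classes thus contains at most $1+k(\Delta)/2$ null iterates. $\square$

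*Proof (of Theorem 1)* In every phase $\Delta>\varepsilon$, so
$$v^{\rm lev}\ge v^*+\lambda\Delta/2\qquad\text{and}\qquad\Delta\le D+\lambda\varepsilon/2\le D+\Delta/2 .$$
Hence the master is always feasible, $\Delta\le2D$, and $k(\Delta)\ge1$.

In case (i), take $\rho=\lambda\Delta/2\le D$. Since $\varepsilon<2D$, we have $h\le\lambda\varepsilon/8\le\rho$. Lemma 1 then yields
$$\|y-\bar y\|^2\le\frac{8D^2h}{\lambda\Delta}\le\frac{(\mu\Delta)^2}4 .$$
In case (ii), the same bound follows from $\|y-\bar y\|\le h$.

By Lemma 2, a phase, including its final serious iteration, has length at most $2k(\Delta)$ in cases (i) and (ii), and at most $2^{n+1}k(\Delta)$ in case (iii). A serious iteration multiplies $\Delta$ by at most $1-\kappa\theta$. The sum of $\Delta^{-2}$ over all phases is therefore at most $1/(\kappa\theta\varepsilon^2)$, which gives the three bounds. $\square$

## 4 Lower bounds for the stabilized Benders method

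### 4.1 Lower bound results

An *instance* is a triple $(Y,v,y_1)$ satisfying the assumptions. In all our instances $v$ is differentiable at the iterates, so the oracle has no choice of cuts. The results hold for every rule that breaks ties in (1).

**Theorem 2 (The cubic condition is sharp)** *Let $\lambda,\kappa\in(0,1)$, $0<\sigma\le1/9$ and $n\ge3$. There are an instance in $\mathbb R^n$ and a tolerance $\varepsilon$ with*
$$\sigma/6\le\varepsilon/D\le\sigma/3,\qquad h\le4000\,\varepsilon^3/D^2,$$
*on which Algorithm 1 makes at least $e^{(n-2)/8}$ iterations, for every initial bound in $[v^{\rm rel},v^*]$.*

The master set of Theorem 2 is built for the purpose. Our main result obtains the same barrier on the full grid, up to a power of $n$. Call an instance *linear* if $v(y)$ is the optimal value of a linear program with $O(n)$ variables and constraints, whose right-hand side is affine in $y$ and whose data are rational, of length polynomial in $n$ and $\log N$. The implied constants may depend on $\beta$ below.

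**Theorem 3 (Lower bound on the grid)** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $N\ge n^4$ and $\lambda,\kappa\in(0,1)$, there is a linear instance on $Y=\{0,\dots,N\}^n$ such that*
$$v(y_1)-v^*>c\,n^{-3/2}N^{2/3}.$$
*For every $\varepsilon\le c\,n^{-3/2}N^{2/3}$ and every initial bound in $[v^{\rm rel},v^*]$, Algorithm 1 begins with at least $2^{(1-\beta)n}$ null iterations, at all of which $v(y)\ge v(y_1)$.*

For example, take $N=n^4$ and $\varepsilon=c\,n^{7/6}$, with fixed $\lambda$ and $\kappa$. The rounded variant solves this instance in $O(n^7)$ iterations by Theorem 1(ii), whereas Algorithm 1 needs at least $2^{(1-\beta)n}$.

**Corollary 1 (Phase transition)** *Fix $\lambda,\kappa,\alpha\in(0,1)$. Let $I(n,N)$ be the largest number of iterations of Algorithm 1 over all instances on $\{0,\dots,N\}^n$, with $\varepsilon=N^\alpha$ and initial bound $v^{\rm rel}$. Let $n,N\to\infty$ with $\log n=o(\log N)$ and $\log N=o(n)$. Then*
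$$\frac{\log_2I(n,N)}{n}\longrightarrow\begin{cases}0&\text{if }\alpha>2/3,\\ 1&\text{if }\alpha<2/3.\end{cases}$$
*The rounded variant needs $2^{o(n)}$ iterations for every such $\alpha$.*

*Proof* Here $h=o(\varepsilon)$ and $K=2^{o(n)}$, so parts (ii) and (iii) of Theorem 1 apply by Remark 1. Part (i) applies once $\varepsilon$ exceeds a constant times $n^{1/2}N^{2/3}$, which eventually holds if $\alpha>2/3$. If $\alpha<2/3$, Theorem 3 eventually applies for each $\beta$. $\square$

The last result shows that the hypothesis on the initial bound in Theorem 1(i) cannot be dropped.

**Theorem 4 (Arbitrary initial bound)** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $N\ge n^4$ and $\lambda,\kappa\in(0,1)$, there are a linear instance on $\{0,\dots,N\}^n$ and a valid initial lower bound for which Algorithm 1, with $\varepsilon=cD/n$, begins with at least $2^{(1-\beta)n}$ null iterations.*

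Here $\varepsilon/D$ does not depend on $N$, while $h/D=1/(2N)$ can be arbitrarily small.

**Remark 2 (On the parameters)** The instances depend on $\lambda$, but $c$ and $n_0$ do not. All the counted iterations lie in the first phase. The bounds are therefore unaffected by bundle reduction, or by retuning $\lambda$ and $\kappa$ between phases.

### 4.2 A lever, and the proof of Theorem 2

We add to a function $f(u)$ a variable $t$ along which the objective decreases with a small slope $\sigma$, of order $\varepsilon/D$. To reach the level, the master must move far along $t$. Lowering the model of $f$ by $h$ shortens this move by $h/\sigma$, which saves about $D^2h/\varepsilon$ in squared distance. In exchange, the master accepts a move of length about $(D^2h/\varepsilon)^{1/2}$ in $u$. This length exceeds $\varepsilon$ beyond the cubic threshold. The next lemma makes the mechanism precise.

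Let $U$ be compact, let $\hat u\in U$, and let $f$ be a finite convex function. Assume that $f(\hat u)=a>0$, that $f$ is differentiable at $\hat u$, and that its cut $\ell_0$ at $\hat u$ is nonnegative on $U$. Let $N$ be a positive integer, let $T$ be $\{0,\dots,N\}$ or $[0,N]$, and let $G$ satisfy $2a\le\theta G\le4a$. Set $\sigma=G/N$ and
$$Y=T\times U,\qquad v(t,u)=f(u)-\sigma t,\qquad y_1=(0,\hat u).\tag{3}$$
The model has the form $\check f(u)-\sigma t$. We call $u^\circ\in U$ a *witness* if $\check f(u^\circ)\le0$.

**Lemma 3 (Lever)** *In (3) we have $v(y_1)-v^*\ge G$. Run Algorithm 1 with an initial bound in $[v^{\rm rel},v^*]$. Suppose that, at an iteration of the first phase, there is a witness within distance $R$ of $\hat u$. Then (1) is feasible, and for each solution $(t,u)$ there is a number*
$$0\le\tau\le\sigma+\frac{\sigma^2R^2}{2a}$$
*such that $u$ is a point nearest to $\hat u$ in $\{u'\in U:\check f(u')\le\tau\}$. If moreover $f(u)\ge5a+\tau$, then $v(t,u)\ge v(y_1)$ and the iteration is null.*

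*Proof* We have $f\ge\ell_0\ge0$ on $\operatorname{conv}U$, so $v^{\rm rel}\ge-G$. Also $v^*\le v(N,\hat u)=a-G$. Thus $G\le\Delta\le G+a$, and $v^{\rm lev}=a-\theta\Delta$ satisfies
$$-4a\le v^{\rm lev}\le-a,\qquad v^{\rm lev}\ge v^{\rm low}\ge-G .$$
Hence $t_0=\lceil-v^{\rm lev}/\sigma\rceil$ lies in $[a/\sigma,N]$. If $u^\circ$ is the witness, then $(t_0,u^\circ)$ is feasible in (1).

Let $(t,u)$ be a solution and set $\tau=v^{\rm lev}+\sigma t$. Then $\tau\ge\check f(u)\ge\ell_0(u)\ge0$. Optimality gives $t^2\le t_0^2+R^2$, so $t\le t_0+R^2/(2t_0)$. This proves the upper bound on $\tau$. Optimality for this fixed $t$ gives the nearest point property. Finally,
$$v(t,u)=f(u)+v^{\rm lev}-\tau\ge f(u)-4a-\tau,$$
which is at least $a=v(y_1)$ when $f(u)\ge5a+\tau$. $\square$

The function in the next proof is modeled on Nemirovski's example for Kelley's method (Hiriart-Urruty and Lemaréchal, 1993, Chap. XV). The set $U$ is a cylinder with a thin rim just below its base, and the lever pulls every iterate onto the rim.

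*Proof (of Theorem 2)* Set $G=\sigma N$ and $a=\theta G/2$, with $N$ so large that $\sigma a\ge1$. Set $h_0=74\sigma^2a<a$. With $u=(s,z)\in\mathbb R\times\mathbb R^{n-2}$, define
$$U=\{h_0\le s\le a,\ \|z\|\le12a\}\ \cup\ \{s=0,\ \|z\|=12a\},$$
$$f(s,z)=\max\{s,\ \|z\|-6a\},\qquad\hat u=(a,0).$$
Use (3) with $T=[0,N]$. Here $\ell_0=s$.

Consider the points $(0,z)$ with $z\in\{\pm12a/\sqrt{n-2}\}^{n-2}$. Their squared distance to $\hat u$ is $R^2=145a^2$. While one of them is a witness, Lemma 3 gives
$$s\le\tau\le\sigma+72.5\,\sigma^2a<h_0$$
at the iterate. Hence $s=0$, $\|z\|=12a$ and $f(u)=6a\ge5a+\tau$, so the iteration is null.

The new cut of $f$ is $z'\mapsto z^\top z'/(12a)-6a$. By Hoeffding's inequality, it is positive on a fraction at most $e^{-(n-2)/8}$ of the points considered. A witness therefore remains until at least $e^{(n-2)/8}$ iterations have been made.

The function $v/2$ is 1-Lipschitz, and its initial gap is at least $G/2$. Take $\varepsilon=G/3$. Since $a\le N/18$, we have $N^2\le D^2\le N^2+577a^2\le4N^2$. This gives the bounds on $\varepsilon/D$, and
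$$h\le h_0\le37G^3/N^2\le4000\,\varepsilon^3/D^2.\qquad\square$$

### 4.3 Construction on the grid

A grid has no rim, so we make the algorithm build one from its own cuts. The variables are split into blocks. In each block, linking inequalities tie $b$ integer variables $x$ to a point $z$ of the plane. They force $z$ almost onto, or beyond, one of $2^b$ tangents of a parabola.

Each linking inequality must enter the model at a null iteration, so it must be returned where it is strongly violated. Two more variables $p,r$ per block arrange this for all $2^b$ inequalities in turn. A block thus provides $2^b$ choices using $b+4$ variables.

*Constants and variables.* Fix integers $b\ge1$, $n\ge b+6$ and $a\ge1$, and set
$$M=2^b,\qquad B=\Big\lfloor\frac{n-2}{b+4}\Big\rfloor,\qquad \omega=16^{-M-1},\qquad E=6a,$$
$$H=\frac E\omega,\qquad\gamma=\frac{\omega}{2n},\qquad\bar\tau=\frac{\omega}{4M^2n^2}.$$
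Let $N\ge H$ and $U=\{0,\dots,N\}^{n-1}$. A point $u$ consists of a scalar $s$, of $B$ blocks
$$(x^m,z^m,p^m,r^m)\in\mathbb R^b\times\mathbb R^2\times\mathbb R\times\mathbb R,\qquad m=1,\dots,B,$$
and possibly of some unused coordinates. The center $\hat u$ has $s=p^m=r^m=H$ for all $m$. Its other coordinates are zero.

*Linking functions.* List $\{0,1\}^b$ as $\xi_1,\dots,\xi_M$. For $1\le j\le M$, define $\zeta_j=2E\,(j,\ M^2-j^2)$ and
$$d_j(x)=\sum_{i:\,\xi_{j,i}=0}x_i+\sum_{i:\,\xi_{j,i}=1}(1-x_i),\qquad g_j(z)=2jz_1+z_2-2E(j^2+M^2),$$
$$c_j(x,z)=-d_j(x)-\frac{g_j(z)}{2EM^2}.$$
The number $d_j(\xi_i)$ is the Hamming distance between $\xi_i$ and $\xi_j$. A direct computation gives
$$g_j(\zeta_i)=-2E(i-j)^2,\qquad c_j(\xi_i,\zeta_i)\le0\qquad\text{for all }i,j.\tag{4}$$

*The function.* Let $F$ be the maximum of the following affine *pieces*:
$$\begin{aligned}
\ell_0(u)&=\omega s/6,\\
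\ell^m_j(u)&=2^{-j}(r^m-8^{-j}p^m)+\gamma\,c_j(x^m,z^m)-s&&(1\le m\le B,\ 1\le j\le M),\\
\ell^m_{M+1}(u)&=\omega p^m-s&&(1\le m\le B),\\
\phi_J(u)&=2E+\textstyle\sum_{m=1}^Bg_{j_m}(z^m)&&(J=(j_1,\dots,j_B)\in\{1,\dots,M\}^B).
\end{aligned}$$
Since $c_j(0,0)\le2$, all pieces are negative at $\hat u$ except $\ell_0$, which equals $a$. Every piece has a gradient of norm at most $3M\sqrt n$.

**Lemma 4 (Witnesses)** *For each $J$ there is $u_J\in U$ with $\|u_J-\hat u\|\le H\sqrt n$, at which all pieces other than $\phi_J$ are nonpositive.*

*Proof* Take $x^m=\xi_{j_m}$ and $z^m=\zeta_{j_m}$ for every $m$, and set the other coordinates to zero. All coordinates lie in $[0,H]$ because $2EM^2\le H$. By (4), the pieces $\ell_0$ and $\ell_j^m$ are nonpositive at $u_J$. For $J'\ne J$, we have $\phi_{J'}(u_J)=2E(1-\|J-J'\|^2)\le0$. $\square$

Call a family $\mathcal B$ of pieces *ordered* if it contains $\ell_0$ and, for each $m$, its pieces $\ell^m_i$ are exactly those with $i\le j(m)$, for some $j(m)\in\{0,\dots,M+1\}$. It may contain any of the $\phi_J$.

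**Lemma 5 (Nearest points have large value)** *Let $\mathcal B$ be an ordered family that omits some $\phi_J$, and let $\tau_\ell\in[0,\bar\tau]$ for each $\ell\in\mathcal B$. Let $u$ be a point nearest to $\hat u$ in*
$$\{u'\in U:\ \ell(u')\le\tau_\ell\ \text{ for all }\ell\in\mathcal B\}.$$
*Then $F(u)\ge E$, and adding to $\mathcal B$ any piece active at $u$ gives an ordered family.*

*Proof* The point $u_J$ is feasible, so $\|u-\hat u\|\le H\sqrt n$. In each block, therefore, $\|x\|_1+\|z\|_1\le nH$. We also have $|d_j(x)|\le b+\|x\|_1$ and $|g_j(z)|/(2EM^2)\le\|z\|_1+2$. Hence $|c_j(x,z)|\le2nH$, that is,
$$|\gamma\,c_j(x^m,z^m)|\le E\qquad\text{for all }j,m.\tag{5}$$
Moreover $\ell_0(u)\le\bar\tau<\omega/6$, which forces $s=0$.

*Unfinished blocks.* Consider a block with $j:=j(m)\le M$, and drop the superscript $m$. The pieces of $\mathcal B$ that involve $p$ or $r$ are $\ell_1,\dots,\ell_j$, and they decrease with $p$. If $p<H$, raising $p$ by one would give a nearer feasible point. Thus $p\ge H$, and
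$$F(u)\ge\ell_{M+1}(u)=\omega p\ge E.\tag{6}$$

We claim that no $\ell_i$ with $i>j+1$ is active. We may assume $j<M$, so that $\omega\le16^{-j-2}$. We first show that
$$r\ge8^{-j}p/2.\tag{7}$$
This is clear if $p=H\le r$. Otherwise $p>H$ or $r<H$. Lowering $p$ or raising $r$ by one, respectively, then gives a point of $U$ nearer to $\hat u$. That point is infeasible, so some $\ell_i$ with $1\le i\le j$ is positive there. By (5), this implies $2^{-i}(r-8^{-i}p+1)+E>0$. Using $E\le\omega p$, we get
$$r>8^{-j}p-2^{j+1}E\ge(8^{-j}-2^{j+1}\omega)\,p\ge8^{-j}p/2,$$
which proves (7).

Set $q=2^{-j}r/128>0$. By (6) and (7), we have $E\le\omega p\le q$ and $8^{-j-1}p\le r/4$. Together with (5), these inequalities give
$$\ell_{j+1}(u)\ge47q,\qquad\ell_i(u)\le33q\quad(j+2\le i\le M),\qquad\ell_{M+1}(u)\le q.$$
The claim follows. Applied to every unfinished block, it proves the second assertion of the lemma. If some block is unfinished, (6) proves the first assertion too.

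*All blocks finished.* Suppose that $j(m)=M+1$ for all $m$. Then $\omega p^m\le\bar\tau<\omega$, so $p^m=0$. As $r^m\ge0$, the constraint on $\ell^m_j$ gives
$$c_j(x^m,z^m)\le\frac{\bar\tau}{\gamma}=\frac1{2M^2n}\qquad(1\le j\le M).$$
Choose $i_m$ so that $\xi_{i_m}$ is the indicator vector of the support of $x^m$. Since $x^m$ is a nonnegative integer vector, $d_{i_m}(x^m)\le0$. Therefore $g_{i_m}(z^m)\ge-E/n$, and
$$F(u)\ge\phi_{(i_1,\dots,i_B)}(u)\ge2E-BE/n\ge E.\qquad\square$$

*Removing ties between pieces.* Let $Q$ be the least common denominator of the coefficients of the pieces, and set $\eta=\min\{\bar\tau/2,1/Q\}$. Number, starting from 1, the $B(M+1)$ pieces $\ell_j^m$ and the $BM$ summands $g_j(z^m)$ that occur in the $\phi_J$. Subtract $2^{-i}\eta$ from the $i$th of these functions. Let $f$ be the maximum of the resulting pieces.

Each piece is lowered by an amount in $[0,\eta)$. These amounts are pairwise distinct, and $\ell_0$ is unchanged. At integer points, the original pieces take values in $\mathbb Z/Q$. Consequently, exactly one piece of $f$ is active at each point of $U$, and it comes from a piece of $F$ that is active there.

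The value $f(u)$ is the optimal value of a linear program with $B+1$ variables and $O(BM)$ constraints. One variable per block bounds the $M$ perturbed summands $g_j(z^m)$. The last variable is minimized; it bounds $\ell_0$, the perturbed $\ell^m_j$, and $2E$ plus the sum of the block variables. The instances built from $f$ below are therefore linear.

### 4.4 Proofs of Theorems 3 and 4

Fix $b$ with $b/(b+4)>1-\beta$. For large $n$, both $M^B=2^{bB}$ and $2^{n-2}-1$ are at least $2^{(1-\beta)n}$.

*Proof (of Theorem 3)* Choose $c_0>0$, depending only on $b$, such that $c_0+9c_0^3/\omega^2\le\omega/(8M^2)$. Set
$$G=\lfloor c_0N^{2/3}/n\rfloor,\qquad\sigma=G/N.$$
Since $N\ge n^4$, we have $\sigma\le c_0/n^2$, and $G\ge2n$ for large $n$.

In each of two cases, we construct a $4M\sqrt n$-Lipschitz function $v$ with $v(y_1)-v^*\ge G$ and the required number of null iterations. Dividing $v$ by $4M\sqrt n$ then proves the theorem with $c=c_0/(9M)$.

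*Case 1: $\theta G\ge2$.* Set $a=\lfloor\theta G/2\rfloor\ge1$. Then $2a\le\theta G\le4a$ and $H\le3G/\omega\le N$. Use (3) with $T=\{0,\dots,N\}$ and with $U,\hat u,f$ from Section 4.3. For $R=H\sqrt n$, the bound of Lemma 3 becomes
$$\tau\le\sigma+\frac{18\,n\,\sigma^2a}{\omega^2}\le\sigma+\frac{9nG^3}{\omega^2N^2}\le\frac{c_0+9c_0^3/\omega^2}{n^2}\le\frac{\bar\tau}2.\tag{8}$$

We show by induction that the first $M^B$ iterations are null and that the stored cuts come from an ordered family $\mathcal B$. Initially $\mathcal B=\{\ell_0\}$. Each iteration adds at most one piece, so before each of these iterations some $\phi_J$ is missing. By Lemma 4, $u_J$ is then a witness.

Let $(t,u)$ be the iterate. By Lemma 3 and (8), $u$ is a point nearest to $\hat u$ among the points of $U$ where the stored perturbed pieces are at most $\tau\le\bar\tau/2$. In terms of the original pieces, the thresholds lie in $[\tau,\tau+\eta]\subseteq[0,\bar\tau]$. Lemma 5 shows that the family remains ordered and that
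$$f(u)\ge6a-\eta\ge5a+\tau,$$
where we used $\eta+\tau\le\bar\tau\le a$. By Lemma 3, $v(t,u)\ge v(y_1)$ and the iteration is null.

*Case 2: $\theta G<2$.* The level is now so close to the value at the center that a cube example in the style of (Hijazi et al, 2014) suffices. Write $y=(x,w,t)$ with $x\in\mathbb R^{n-2}$, take $y_1=0$, and define
$$v(x,w,t)=2\sum_{i=1}^{n-2}\big(|2x_i-1|-1\big)+\max\Big\{-w,\ w-2\sigma t-\frac1{2N}\Big\}.$$
This is a linear instance. The function is differentiable at integer points, because $4Nw=4Gt+1$ has no integer solution.

We have $v(0)=0$ and $v(0,G,N)=-G$. On $\operatorname{conv}Y$, the maximum is at least the average of its two terms, so $v^{\rm rel}\ge-2(n-2)-G-1\ge-2G$. Hence $v^{\rm lev}\ge-2\theta G>-4$.

A cut at an integer point fixes a sign for each $2x_i-1$. It is therefore at most $-4$ at all but one of the $2^{n-2}$ points $(x,0,0)$ with $x$ binary. During the first $2^{n-2}-1$ iterations, as long as the preceding ones are null, one of these points is feasible in (1). The iterate then has norm at most $\sqrt n$, so $2\sigma t+1/(2N)<1$. The maximum in the definition of $v$ is thus nonnegative, whether $w=0$ or $w\ge1$. The sum is nonnegative at all integer points. Hence $v(y)\ge0=v(y_1)$ and the iteration is null. $\square$

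*Proof (of Theorem 4)* Use Section 4.3 with $a=\lfloor\omega N/6\rfloor$, so that $H\le N$. Take $Y=\{0,\dots,N\}\times U$, $v(t,u)=f(u)$ and $y_1=(0,\hat u)$. Since $f\ge0$ on $U$, the bound $v^{\rm low}=-\lambda a/\theta$ is valid. It gives $v^{\rm lev}=0$.

The solutions of (1) are the points $(0,u)$ with $u$ nearest to $\hat u$ in $\{u'\in U:\check f(u')\le0\}$. The induction of Case 1 applies with $\tau=0$, using only Lemmas 4 and 5. It shows that the first $M^B$ iterates have value at least $6a-\eta>a=v(y_1)$, so these iterations are null.

Finally, $v^*\le f(0)\le2\gamma\le1$. After division by $4M\sqrt n$, the initial error is at least $(a-1)/(4M\sqrt n)$. For large $n$ and $c=\omega/(48M)$, this exceeds $cN/\sqrt n=cD/n$. $\square$

## 5 Conclusion and perspectives

For a Lipschitz convex value function, an exact oracle and a good initial lower bound, the convergence theorem of Zaourar and Malick can be strengthened to the rate of the convex level method. This holds when the relative nonconvexity $h/D$ is below a constant times the cube of the relative accuracy, and it can fail beyond that. On grids, crossing the accuracy $N^{2/3}$ brings in essentially the whole factor $2^n$.

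The comparison with rounding suggests solving the level-master continuously until the gap is of order $h$, and imposing integrality only afterwards. Relaxing the master in early iterations is an old device for making iterations cheaper (McDaniel and Devine, 1977). Our examples show that, under quadratic stabilization, it can also make them exponentially fewer.

Two questions remain open. On the grid, a factor of order $n^2$ separates the accuracies in Theorems 1(i) and 3. Our lower bounds also do not cover rules that move the level or the center after null iterations.
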